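# The price of continuity in piecewise linear bounding of multivariate nonlinear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear terms of optimization models are often replaced with piecewise linear functions that respect a given tolerance. In one variable, $n$ discontinuous pieces can be replaced with $2n-1$ continuous ones. We study this price of continuity in $d$ variables, starting from an approximation with $n$ convex pieces that respects the tolerance strictly.

In the worst case, a continuous approximation needs exactly $7n-12$ distinct linear functions when $d=2$ and $n\ge3$, and exactly $n^2$ for every $d\ge3$. Suppose moreover that the pieces come from recursive splitting by hyperplanes or power diagrams. Then, in any dimension, $n^2$ convex pieces suffice, and so does a difference of two maxima of $n$ linear functions. Both bounds are attained for $d\ge3$. For such partitions, and for all partitions when $d\le3$, the worst-case size of a continuous triangulated approximation has order $n^{\lceil d/2\rceil}$, for fixed $d$ and a fixed number of facets of the domain. For arbitrary partitions in growing dimension, a difference of two maxima may need $n^{(\log n)^{1-o(1)}}$ linear functions.

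**Keywords:** Nonlinear programming, Piecewise linear bounding, Corridor fitting, Difference of convex functions

**MSC:** 90C11, 90C26, 41A63, 52B05

## 1 Introduction

Consider a mixed integer nonlinear problem

$$\text{(P)}\qquad \min\ c^\top(x,y)\quad\text{s.t.}\quad y=f(x),\quad (x,y)\in X,$$

where $X$ is described by linear and integrality constraints and $x$ ranges over a polytope $\mathbb D\subset\mathbb R^d$. The function $f$ may be, for instance, the consumption of an energy source as a function of power, speed and temperature. Replacing $f$ with a piecewise linear (pwl) function $g$ gives a mixed integer linear program (MILP). Its accuracy is controlled by requiring $l\le g\le u$, with for example $l=f-\delta$ and $u=f+\delta$. Its size is controlled by the complexity of $g$.

The modeler must decide whether $g$ has to be continuous. For $d=1$, Ngueveu (2019) proved that a greedy method is optimal among non necessarily continuous (nnc) approximations. She also observed that continuity at most doubles the number of pieces, so it costs at most one binary variable in a logarithmic model. For $d\ge2$, some methods impose continuity and others do not. This paper quantifies what is at stake in that choice.

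The answer depends on how the continuous function is represented, as Table 1 shows. The nnc approximation is always assumed to lie strictly between $l$ and $u$. This can be ensured by an arbitrarily small increase of the tolerance.

| Size of the continuous approximation | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| distinct linear functions | exactly $7n-12$ | exactly $n^2$ | exactly $n^2$ |
| convex pieces | $\Theta(n)$ | $\Theta(n^2)$; exactly $n^2$ † | exactly $n^2$ † |
| linear functions in a difference of two maxima | at most $2n$ † | exactly $2n$ † | exactly $2n$ † |
| simplices of a triangulation | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^{\lceil d/2\rceil})$ † |

*Table 1: Worst-case size, given a strict nnc approximation with $n\ge3$ pieces. Entries marked † assume a recursively regular partition (Definition 5.1). Constants in $\Theta$ depend on $d$ and on the number of facets of $\mathbb D$.*

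## 2 State of the art

Codsi et al. (2025) formalized univariate pwl bounding as fitting a corridor. Duguet et al. (2026) study that problem in $\mathbb R^d$ with nnc convex pieces and derive lower bounds from hypergraph coloring. Their review shows three families of methods. Rebennack and Kallrath (2015) use triangulations, Kazda and Li (2021, 2024) use continuous differences of convex pwl functions, and Duguet and Ngueveu (2022) use nnc convex polygons.

The comparisons of continuous and nnc approximations known to us concern $d\le2$. Agarwal and Suri (1998) showed that, for finite data in the plane, the two problems are equivalent up to constant factors. The linear order for $d=2$ in Table 1 is therefore essentially known. For $f=xy$ and triangular pieces, Burlacu et al. (2026) determine the optimal nnc density, and the optimal continuous density among parallelogram tilings. Zanotti (2025) relates the number of pieces of a given continuous function to its number of linear functions, with no tolerance involved.

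Several of our tools are classical. Lemma 3.2 is a form of the extension formula of McShane (1934). Section 4 uses the neighborly polytopes of Gale (1963). Rapidly decreasing weights are a standard device for regular subdivisions (De Loera et al., 2010). The term "recursively regular" comes from Jaume and Rote (2016), although our partitions need not be face-to-face. Section 6 relies on the gap between subcube partitions and decision trees (Savický, 2002; Ambainis et al., 2016).

The contributions are the following:

1. the exact price of continuity, counted in linear functions, for all partitions and all $d\ge2$;
2. a conversion with $n^2$ convex pieces for recursively regular partitions, independent of the dimension and optimal for $d\ge3$;
3. a superpolynomial lower bound for differences of two maxima when the partition is arbitrary and the dimension grows;
4. the order of the price for triangulations, for recursively regular partitions and for all partitions with $d\le3$.

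## 3 From nnc to continuous pwl bounding

Throughout, "linear" means affine and $\mathbb D\subset\mathbb R^d$ is a full-dimensional convex polytope. A *corridor* is a pair of continuous functions $l<u$ on $\mathbb D$. A function $g$ *fits* it if $l\le g\le u$. The *$\delta$-corridor* of $f$ is $(f-\delta,f+\delta)$, and a function that fits it is a *$\delta$-approximator* of $f$. All our upper bounds hold for every corridor, so they cover relative tolerances and one-sided estimators. All our lower bounds already hold for $\delta$-corridors.

**Definition 3.1** *An nnc pwl function with $n$ pieces consists of full-dimensional convex polytopes $C_1,\dots,C_n$, which cover $\mathbb D$ and have disjoint interiors, and of linear functions $\ell_1,\dots,\ell_n$. It fits a corridor strictly if $l<\ell_i<u$ on $C_i$ for every $i$. A wall is an intersection $C_i\cap C_j$ of dimension $d-1$. The number of walls is denoted $e$.*

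Near a relative interior point of a wall, its two pieces fill the two halves of a ball. Such a point lies in no third piece.

A continuous function *uses* $K$ linear functions if it coincides at every point with one of $K$ given linear functions. A function with $K$ convex pieces uses at most $K$ linear functions.

**Lemma 3.2** *Let $r_1,\dots,r_n\ge0$ be continuous functions whose zero sets cover $\mathbb D$. Suppose that $l<\ell_i<u$ on the zero set of $r_i$. Then, for all large $M$, the function*

$$g=\min_i\,(\ell_i+Mr_i)\tag{1}$$

*satisfies $l<g<u$.*

**Proof** Every point is a zero of some $r_i$, and there $g\le\ell_i<u$. On the compact set $\{\ell_i\le l\}$, the function $r_i$ is bounded below by a positive constant. Hence $\ell_i+Mr_i>l$ on all of $\mathbb D$ for large $M$. ∎

**Theorem 3.3** *If an nnc pwl function with $n$ pieces and $e$ walls fits a corridor strictly, then the corridor is fitted by a continuous pwl function that uses at most $n+2e$ linear functions. This number is at most $n^2$, and at most $7n-12$ if $d=2$ and $n\ge3$.*

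**Proof** For each wall $C_i\cap C_j$, let $h_{ij}=-h_{ji}$ be a nonzero linear function that vanishes on the wall and is nonpositive on $C_i$. Every facet of $C_i$ lies in $\partial\mathbb D$ or contains a wall. The zero set in $\mathbb D$ of $r_i=\max\{0,\max_jh_{ij}\}$ is therefore $C_i$, and Lemma 3.2 applies.

The function (1) uses the $n$ functions $\ell_i$ and the $2e$ functions $\ell_i+Mh_{ij}$. Finally $e\le\binom n2$. For $d=2$ the adjacency graph of the pieces is planar, so $e\le3n-6$. ∎

## 4 Optimality of the number of linear functions

Call an nnc pwl function *crossing* if:

- its functions $\ell_i$ are pairwise distinct;
- its walls span pairwise distinct hyperplanes;
- on each wall $C_i\cap C_j$, the difference $\ell_i-\ell_j$ takes both signs.

Multiplying all $\ell_i$ by a positive constant preserves these properties.

**Proposition 4.1** *Consider a crossing function with $|\ell_i|\le\delta/2$ on $\mathbb D$ for all $i$. There is a smooth $f$ whose $\delta$-corridor it fits strictly, and such that every continuous $\delta$-approximator of $f$ uses at least $n+2e$ linear functions.*

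**Proof** *Construction.* For an integer $m>1/\delta$, choose disjoint finite sets $X^+$ and $X^-$ in the interiors of the pieces, each $1/m$-dense in $\mathbb D$. For $z\in X^\pm\cap C_i$, take a smooth function $\beta_z$ with values in $[0,1]$, with $\beta_z(z)=1$, and supported in the interior of $C_i$. Take these supports disjoint. Let $f_m$ be the sum of the functions $\beta_z\cdot(\ell_i\pm(\delta-1/m))$.

On $C_i$, each value of $f_m$ is a convex combination of $0$ and $\ell_i\pm(\delta-1/m)$. Hence $|f_m-\ell_i|<\delta$ on $C_i$. Every $\delta$-approximator $g$ of $f_m$ satisfies $|g|\le3\delta$ and

$$g\ge\ell_i-1/m\ \text{ on }X^+\cap C_i,\qquad g\le\ell_i+1/m\ \text{ on }X^-\cap C_i.\tag{2}$$

Suppose that every $f_m$ has a continuous $\delta$-approximator $g_m$ using fewer than $n+2e$ distinct linear functions $a_{m,1},\dots,a_{m,K}$. Fix a norm on linear functions. After passing to a subsequence, $K$ is constant and each index $s$ is of one of two kinds:

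- *tame*, if $a_{m,s}$ converges to a linear function $a_s$;
- *steep*, if $\|a_{m,s}\|\to\infty$ and $a_{m,s}/\|a_{m,s}\|$ converges to a nonzero linear function $b_s$.

We may also assume that each difference $a_{m,s}-a_{m,s'}$, once normalized, converges. Let $\mathcal H$ be the finite family consisting of the zero hyperplanes of these limits, those of the $b_s$, and the facet hyperplanes of the pieces.

*There are at least $n$ tame indices.* Let $B\subset C_i$ be a closed ball that meets no member of $\mathcal H$. For large $m$, no two of the $a_{m,s}$ agree at any point of $B$. By continuity, $g_m$ equals a single one of them on $B$. An index that plays this role infinitely often is tame, because $g_m$ is bounded. By (2), its limit is $\ell_i$. So every $\ell_i$ is the limit of a tame index, and $g_m\to\ell_i$ at all points of $C_i$ outside $\bigcup\mathcal H$.

*There are at least $2e$ steep indices.* Fix a wall $W=C_i\cap C_j$, its unit normal $\nu$ pointing into $C_j$, and a sign $\sigma\in\{-1,1\}$. Choose a relative interior point $w$ of $W$ with $\sigma(\ell_j-\ell_i)(w)=2c>0$, lying on no member of $\mathcal H$ other than $\operatorname{aff}W$.

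For small $\tau>0$, the segment $S=[w-\tau\nu,w+\tau\nu]$ meets no other member of $\mathcal H$. By the previous step, for large $m$,

$$\sigma\big(g_m(w+\tau\nu)-g_m(w-\tau\nu)\big)>c.$$

Hence some $a_{m,s}$ agrees with $g_m$ at a point of $S$ and satisfies $\sigma\,\partial_\nu a_{m,s}\ge c/(2\tau)$.

Take $\tau$ so small that $c/(2\tau)>|\nabla a_s|$ for every tame $s$. An index $s$ that occurs here infinitely often is then steep. Since $g_m$ is bounded, $b_s$ vanishes at a point of $S$. Its zero set is therefore $\operatorname{aff}W$, and $\sigma\,\partial_\nu b_s>0$. Thus $b_s$ determines the pair $(W,\sigma)$, and different pairs give different indices.

We obtain $K\ge n+2e$, a contradiction. ∎

**Theorem 4.2** *For every $\mathbb D$ and $\delta>0$, the bounds of Theorem 3.3 are attained by $\delta$-corridors of smooth functions. This holds for $n^2$ when $d\ge3$ and $n\ge2$, and for $7n-12$ when $d=2$ and $n\ge3$.*

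**Proof** By Proposition 4.1, it suffices to construct crossing functions with $\binom n2$ and $3n-6$ walls respectively.

*Case $d\ge3$.* For real $s$, put

$$p_s(x)=x_1s+x_2s^2+x_3s^3-s^4,\qquad \ell_s(x)=\frac{\partial p_s(x)}{\partial s}.$$

For $i=1,\dots,n$, let $C_i$ be the subset of $\mathbb D$ on which $p_i=\max\{p_1,\dots,p_n\}$. For $i<j$ there is a point $w_{ij}$ such that

$$p_s(w_{ij})=i^2j^2-(s-i)^2(s-j)^2\quad\text{for all }s.$$

After an affine change of coordinates, all these points are interior to $\mathbb D$.

At $w_{ij}$ the maximum is attained by $i$ and $j$ only, so $C_i$ and $C_j$ share a wall through $w_{ij}$. Its normal is $(1,\ i+j,\ i^2+ij+j^2,0,\dots,0)$, which determines $\{i,j\}$. Both $\ell_i$ and $\ell_j$ vanish at $w_{ij}$. The gradient of $\ell_i-\ell_j$ is nonzero and has first coordinate $0$, so it is not parallel to the normal. Hence $\ell_i-\ell_j$ changes sign on the wall.

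*Case $d=2$.* We maintain a crossing function together with an interior point $v$ of the following kind. Exactly three pieces meet at $v$, each with an angle less than $\pi$, and their three functions take distinct values at $v$.

For $n=3$, take a triangle $P_1P_2P_3$ in the interior of $\mathbb D$, with centroid $v$ and barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Cut $\mathbb D$ along the three rays from $v$ through the $P_k$. Give the piece opposite to $P_i$ the function $i\lambda_i$. On the wall through $P_k$, the difference of the two functions vanishes at $P_k$ and not at $v$. So it changes sign.

For the induction step, renumber the three pieces at $v$ as $1,2,3$. Mark the point at distance $\tau$ from $v$ on each of their three walls, and make the triangle $T$ spanned by these points a new piece. The old pieces stay convex. For all small $\tau$, the old walls keep their sign changes and the three new walls lie on new lines.

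Let $m_i$ be the midpoint of the side of $T$ facing $C_i$. Give $T$ the linear function $\ell$ with $\ell(m_i)=\ell_i(m_i)$ for $i=1,2,3$. Write $\{i,j,k\}=\{1,2,3\}$. The side facing $C_i$ is parallel to $m_j-m_k$, and as $\tau\to0$,

$$(\ell-\ell_i)(m_j)-(\ell-\ell_i)(m_k)\ \longrightarrow\ \ell_j(v)-\ell_k(v)\ne0.$$

So $\ell-\ell_i$ changes sign on that side. Also $|\nabla\ell|\to\infty$, so $\ell$ differs from all the old functions.

At the corner $m_j+m_k-m_i$ of $T$, the three values tend to $\ell_j(v)$, $\ell_k(v)$ and $\ell_j(v)+\ell_k(v)-\ell_i(v)$, which are distinct. This corner is the new point $v$. Each step adds one piece and three walls. ∎

## 5 Using recursively regular partitions

The regions on which the function of Theorem 3.3 is linear need not be convex. For a large class of partitions, convexity can be obtained without exceeding $n^2$.

**Definition 5.1** *A partition of a polytope $C$ is regular if its pieces are the sets $\{x\in C:q_s(x)=\max_tq_t(x)\}$ for some linear functions $q_s$. A partition of $\mathbb D$ is recursively regular if it is obtained from $\{\mathbb D\}$ by repeatedly replacing one piece with a regular partition of that piece.*

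Regular partitions are also called power diagrams. A cut by a hyperplane is regular. Hence grids, adaptive bisections and the leaves of any tree of linear splits are recursively regular.

**Lemma 5.2** *Let $C_1,\dots,C_n$ be recursively regular, and let $N_i\supset C_i$ be open in $\mathbb D$. There are linear functions $p_1,\dots,p_n$ such that, with $p=\max_ip_i$,*

$$\{x\in\mathbb D:p_i(x)=p(x)\}\subset N_i\quad\text{for every }i.$$

**Proof** We use induction on the number of replacements. The case of one piece is trivial.

Suppose that the last step splits $C_1$, by means of functions $q_s$, into pieces with neighborhoods $N_{1,s}$. Let $N_1$ be the set of $x\in\mathbb D$ such that $x\in N_{1,s}$ whenever $q_s(x)=\max_tq_t(x)$. This set is open in $\mathbb D$ and contains $C_1$.

Apply the induction hypothesis with $N_1$ and the neighborhoods of the other pieces. By compactness there is $c>0$ with $p-p_i\ge c$ on $\mathbb D\setminus N_i$ for every $i$. Replace $p_1$ with the functions $p_1+\eta q_s$, where $\eta>0$ satisfies $2\eta|q_s|<c$ on $\mathbb D$ for all $s$.

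If $p_i$ with $i\ne1$ is the largest function of the new family at $x$, then $p_i(x)>p(x)-c$, so $x\in N_i$. If $p_1+\eta q_s$ is the largest, then in the same way $x\in N_1$. In that case $q_s(x)=\max_tq_t(x)$ as well, so $x\in N_{1,s}$. ∎

A *DC function of size $P+Q$* is a maximum of $P$ linear functions minus a maximum of $Q$ linear functions.

**Theorem 5.3** *Suppose that an nnc pwl function with $n$ recursively regular pieces fits a corridor strictly. Then, in any dimension, the corridor is fitted by a DC function of size $n+n$, which has at most $n^2$ convex pieces. For $d\ge3$, neither the size $2n$ nor the number $n^2$ can be lowered.*

**Proof** Apply Lemma 5.2 with $N_i=\{l<\ell_i<u\}$, and then Lemma 3.2 with $r_i=p-p_i$. The function (1) becomes

$$g=\max_i Mp_i-\max_j\,(Mp_j-\ell_j).\tag{3}$$

It is linear on the convex set where given indices $i$ and $j$ attain the two maxima. After repeated functions and lower-dimensional sets are discarded, these sets form a partition with at most $n^2$ pieces.

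For $d\ge3$, the partition in Theorem 4.2 is regular and requires $n^2$ linear functions. A DC function of size $P+Q$ uses at most $PQ$ linear functions, and $PQ\ge n^2$ implies $P+Q\ge2n$. ∎

An nnc function with $n$ pieces has a MILP model with $\lceil\log_2n\rceil$ binary variables (Vielma et al., 2010). In the setting of Theorem 5.3, continuity doubles this number in the worst case once $d\ge3$.

**Corollary 5.4** *The graph of (3) has a MILP model with $2\lceil\log_2n\rceil$ binary variables and $O(n)$ constraints besides $x\in\mathbb D$. For $d\ge3$ and the corridor of Theorem 4.2, every MILP model of the graph of a continuous approximator whose integer variables are binary has at least $2\log_2n$ of them.*

**Proof** To model $y=\max_ip_i(x)$, put $b=\lceil\log_2n\rceil$ and choose a surjection $i(\cdot)$ from $\{0,1\}^b$ onto the indices. Impose $y\ge p_i(x)$ for all $i$. For each $z^0\in\{0,1\}^b$, impose $y\le p_{i(z^0)}(x)+K\|z-z^0\|_1$, where $K$ is large. These constraints are linear in the binary vector $z$. Do this for both maxima in (3).

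Conversely, a model with $b$ binary variables expresses the graph as a union of $2^b$ convex sets. Each of them lies in the graph of one linear function, so $2^b\ge n^2$. ∎

The lower bound concerns the equation $y=g(x)$. It does not apply to models of the inequality $y\ge g(x)$ alone.

## 6 Limitations of differences of convex functions

We now show that the DC part of Theorem 5.3 fails for arbitrary partitions, even with any polynomial in place of $2n$. The next lemma is also used in Section 7.

**Lemma 6.1** *Give each piece of a partition a sign, with both signs occurring. Let $\mathbb D^+$ and $\mathbb D^-$ be the unions of the pieces of each sign. Let $A\subset\mathbb D\setminus\mathbb D^-$ and $B\subset\mathbb D\setminus\mathbb D^+$ be compact. There is a continuous $f$ such that, for every $\delta\in(\frac12,1)$:*

- *the nnc function equal to $\pm\frac12$ on the pieces of sign $\pm$ fits the $\delta$-corridor of $f$ strictly;*
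- *every $\delta$-approximator of $f$ is positive on $A$ and negative on $B$.*

**Proof** Truncate $K(\operatorname{dist}(\cdot,\mathbb D^-)-\operatorname{dist}(\cdot,\mathbb D^+))$ to $[-1,1]$. The result $f$ takes values in $[0,1]$ on $\mathbb D^+$ and in $[-1,0]$ on $\mathbb D^-$. For large $K$, it equals $1$ on $A$ and $-1$ on $B$. ∎

For $F:\{-1,1\}^d\to\{-1,1\}$, let $L(F)$ be the least number of leaves of a decision tree that computes $F$ by querying coordinates.

**Proposition 6.2** *Let $F$ be nonconstant, and constant on each part of a partition of $\{-1,1\}^d$ into $n$ subcubes. There is a continuous $f$ on $[-1,1]^d$ such that, for $\delta\in(\frac12,1)$, an nnc function with $n$ pieces fits the $\delta$-corridor strictly and every DC $\delta$-approximator has size at least $L(F)$.*

**Proof** Each subcube corresponds to a box made of closed orthants of $[-1,1]^d$. Give the box the sign taken by $F$. For a small $\gamma>0$, apply Lemma 6.1 with $A$ and $B$ the sets of points that satisfy $\min_j|x_j|\ge\gamma$ and $F(\operatorname{sign}x)=1$ or $-1$ respectively.

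Suppose that $g$ is a DC $\delta$-approximator of size less than $L(F)\le2^d$. Let $\mathcal S$ be the set of distinct linear functions in its two maxima.

*Choice of scales.* Let $\zeta\in[\gamma,1]^d$ and $\zeta_0=1$. If $c_0+\sum_jc_jx_j$ is the difference of two members of $\mathcal S$, call the numbers $|c_j|\zeta_j$, for $0\le j\le d$, its *terms*. We require that any two nonzero terms of one difference differ by a factor greater than $d+1$.

There are at most $4^d(d+1)^2$ such requirements. Each excludes a fraction at most $2\ln(d+1)/\ln(1/\gamma)$ of the cube in which $\ln\zeta$ ranges. A suitable $\zeta$ therefore exists once $\gamma$ is small enough in terms of $d$ alone.

Consider the points $x(b)=(b_j\zeta_j)_j$ for $b\in\{-1,1\}^d$. At these points, each difference has the sign of the summand with the largest term. So a unique member of $\mathcal S$ is largest at $x(b)$. Call it the *winner*. Since $g(x(b))$ is nonzero with sign $F(b)$, the winner occurs in exactly one of the two maxima and determines $F(b)$.

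*Construction of a tree.* We claim that if all winners on a subcube belong to $\mathcal S'\subset\mathcal S$, then a tree with at most $|\mathcal S'|$ leaves finds the winner on that subcube. We use induction on $|\mathcal S'|$, the case of one function being trivial.

Suppose first that, for some two members, the largest term of their difference is the constant term or belongs to a coordinate fixed on the subcube. Then one of the two never wins and can be deleted.

Otherwise, let $\Lambda$ be the largest term among all differences of members of $\mathcal S'$. It belongs to a free coordinate $j$ and to some difference $a-a'$. For every $s\in\mathcal S'$, the $j$-th term of $s-a$ or of $s-a'$ is at least $\Lambda/2$. It is the largest term of that difference, because a larger one would exceed $(d+1)\Lambda/2\ge\Lambda$.

Hence each $s$ can win for at most one value of $b_j$. Querying $b_j$ leaves two disjoint nonempty sets of possible winners, and the induction hypothesis applies to both.

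This proves the claim. It gives $L(F)\le|\mathcal S|$, a contradiction. ∎

By Theorem 5.3 applied to the leaves of an optimal tree, size $2L(F)$ suffices for this $f$. The smallest DC size thus equals the decision tree size up to a factor of two.

**Theorem 6.3** *For infinitely many $n$, there is a $\delta$-corridor, in a dimension depending on $n$, that is fitted strictly by an nnc function with at most $n$ pieces, while every DC function fitting it has size at least $n^{(\log n)^{1-o(1)}}$.*

**Proof** Ambainis et al. (2016) construct, for arbitrarily large $s$, Boolean functions $G$ with two properties. The cube has a partition into subcubes on which $G$ is constant, each fixing at most $s$ coordinates. Every decision tree for $G$ has depth at least $h=s^{2-o(1)}$.

Obtain $F$ from $G$ by replacing each variable with the product of two new variables, a standard substitution (Urquhart, 2011). The partition for $G$ has at most $2^s$ parts, and each splits into at most $2^s$ subcubes. So $F$ has a partition into at most $n=4^s$ subcubes.

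Given a tree for $F$, answer the first query to each pair of variables arbitrarily. Answer the second so as to follow an adversary strategy that forces $h$ queries for $G$. Every resulting path contains at least $h$ arbitrary answers, so $L(F)\ge2^h$. Apply Proposition 6.2. ∎

By Theorem 3.3, these same corridors are fitted by continuous functions that use only $n^2$ linear functions. The superpolynomial loss is therefore due to the DC form.

## 7 Continuous bounding on triangulations

A triangulation is a face-to-face partition into simplices. Its size is its number of $d$-simplices. In this section, constants may depend on $d$ and on the number $m$ of facets of $\mathbb D$.

**Lemma 7.1** *If an nnc function whose pieces form a triangulation of size $T$ fits a corridor strictly, then the corridor is fitted by a continuous function that is linear on each simplex of a triangulation of size $O(T)$.*

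**Proof** Let $\lambda_v$ be the barycentric coordinate of the vertex $v$, extended by zero. For each nonempty face $\tau$, let $\ell_\tau$ be the function of some $d$-simplex containing $\tau$. For $0<\eta\le1/(d+1)$, put

$$r_\tau=\max\Big\{0,\ \ 1-d\eta-\sum_{v\in\tau}\lambda_v,\ \ \max_{v\in\tau}(\eta-\lambda_v)\Big\}.$$

A point $x$ is a zero of $r_\tau$ for $\tau=\{v:\lambda_v(x)\ge\eta\}$. All zeros of $r_\tau$ lie within distance $d\eta\operatorname{diam}\mathbb D$ of $\tau$. For small $\eta$, Lemma 3.2 therefore applies and gives $g=\min_\tau(\ell_\tau+Mr_\tau)$.

Let $\pi(x)=\{v:\lambda_v(x)\ge\eta/2\}$. If $\tau\not\subset\pi(x)$, then $r_\tau(x)>\eta/2$. So for large $M$, only faces $\tau\subset\pi(x)$ can attain the minimum at $x$. Each $\ell_\tau+Mr_\tau$ is a maximum of at most $d+3$ functions that are linear on every simplex. Let $\Phi(\pi)$ collect these functions over all $\tau\subset\pi$. Its size is bounded in terms of $d$.

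Classify the points $x$ according to:

- the smallest face containing $x$;
- the signs of the numbers $\lambda_v(x)-\eta/2$;
- the signs at $x$ of the differences of members of $\Phi(\pi(x))$.

Each class is a relatively open convex polytope on which $g$ is linear. Each simplex contains $O(1)$ classes. If $y$ is in the closure of the class of $x$, then $\pi(y)\supset\pi(x)$, so the whole class of $y$ lies in that closure. The relative boundary of a class is thus a union of classes.

Treat the classes by increasing dimension, and cone the triangulated boundary of each class from one of its points. The new simplices correspond to chains of classes inside one original simplex. There are $O(T)$ of them. ∎

**Lemma 7.2** *For $d=2$ or $3$, every partition of $\mathbb D$ into $n$ convex pieces is refined by a triangulation of size $O(n^{d-1})$.*

**Proof** Choose an interior point $o$ of $\mathbb D$. For each facet $\Phi$ of $\mathbb D$, add the outer cell $\{o+s(y-o):y\in\Phi,\ s\ge1\}$. Call both the pieces and the outer cells *cells*. Extend the term *wall* to $(d-1)$-dimensional intersections of a piece with any other cell. The walls of a piece then tile its boundary.

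For $d=2$, planarity gives $O(n)$ walls, and they meet only at endpoints. Cone the walls of each piece from an interior point.

Let $d=3$ and fix a piece $C$. Its walls are at most $n+m$ convex polygons tiling a sphere. Different sides of one wall border different walls, so by planarity the walls of $C$ have $O(n)$ sides in total. Let $V_C$ be the set of vertices of the polytopes $C\cap C'$, where $C'$ ranges over the other cells. Each such polytope that is not a wall has at most two vertices. Hence $|V_C|=O(n)$.

Consider a point $v\in\partial C\setminus V_C$ that is not in the relative interior of a wall. It is a vertex of no wall of $C$. So two walls cover a neighborhood of $v$ in $\partial C$, and they meet along a segment $s$ through $v$.

Let $C'$ be any further cell containing $v$. Since $v\notin V_C$, the set $C\cap C'$ contains a segment having $v$ in its relative interior. That segment avoids the relative interiors of the two walls, so it runs along $s$. Consequently, every cell containing $v$ contains a neighborhood of $v$ in $s$.

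Put $V=\bigcup_CV_C$. The previous paragraph has two consequences. First, $V\cap\partial C=V_C$. Second, two sides of walls that meet at a point outside $V$ are collinear.

Subdivide all sides at the points of $V$. Cone each wall from a relative interior point, and then each piece from an interior point. The result is a triangulation. On each $\partial C$, the subdivided sides form a planar graph with $O(n)$ vertices, so $C$ receives $O(n)$ tetrahedra. ∎

**Theorem 7.3** *Suppose that an nnc function with $n$ pieces fits a corridor strictly, and that its partition is recursively regular or $d\le3$. Then the corridor is fitted by a continuous function that is linear on each simplex of a triangulation of size $O(n^{\lceil d/2\rceil})$.*

**Proof** For $d=2,3$, combine Lemmas 7.1 and 7.2. For $d=1$, every partition is recursively regular.

In the recursively regular case, take the functions $p_i$ given by Lemma 5.2 for $N_i=\{l<\ell_i<u\}$. For large $Y$, the set

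$$E=\{(x,y):x\in\mathbb D,\ p(x)\le y\le Y\}$$

is a $(d+1)$-polytope with at most $n+m+1$ facets. A $(d+1)$-polytope with $N$ facets has $O(N^{\lfloor(d+1)/2\rfloor})$ maximal chains of faces. This is the upper bound theorem for flags (Billera and Ehrenborg, 2000), applied to the polar polytope.

The barycentric subdivision of the lower faces of $E$ therefore projects to a triangulation of $\mathbb D$ of size $O(n^{\lceil d/2\rceil})$. Each of its simplices lies in some $N_i$, and Lemma 7.1 applies. ∎

**Theorem 7.4** *Let $k=\lceil d/2\rceil$, $q\ge2$ and $\delta\in(\frac12,1)$. On a product of a simplex and a cube in $\mathbb R^d$, there is a $\delta$-corridor fitted strictly by an nnc function with $n=k(2q+1)$ recursively regular pieces, such that every continuous function fitting it needs a triangulation of size at least $(q-1)^k/2^{d+1}$. The order in Theorem 7.3 is therefore optimal.*

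**Proof** Let $d=2k-1$. For even $d$, add one coordinate on which nothing depends. Take

$$\mathbb D=\Big\{(t,x):\ t\in\mathbb R^k_{\ge0},\ \sum_jt_j=1,\ x\in[0,q+1]^k\Big\}.$$

Split $\mathbb D$ according to which $t_j$ is largest. Then cut the $j$-th part by the hyperplanes $x_j=a\pm\frac14$, for $a=1,\dots,q$. The pieces on which $|x_j-a|\le\frac14$ for some such $a$ get the sign $+$, and the others get the sign $-$.

Let $J$ be the join of $k$ sets of $q$ points, with vertices $(j,a)$. Its reduced homology in degree $k-1$ has rank $(q-1)^k$. A point of $J$ is given by weights $t$ and labels $a_1,\dots,a_k$, where $a_j$ is irrelevant if $t_j=0$. Define a continuous map $\varphi:J\to\mathbb D$ by

$$\varphi(t,a)=(t,x),\qquad x_j=a_j\min\{1,(k+1)t_j\}.$$

Define also the open sets

$$U_{j,a}=\Big\{t_j>\tfrac1{k+1},\ |x_j-a|<\tfrac12\Big\},\qquad U=\bigcup_{j,a}U_{j,a}.$$

Sets with the same $j$ and different $a$ are disjoint. A partition of unity subordinate to this cover therefore defines a continuous map $\psi:U\to J$.

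The largest $t_j$ is always at least $1/k$. It follows that $\varphi(J)\subset U$, that $\varphi(J)$ misses $\mathbb D^-$, and that $\mathbb D^+\subset U$. Moreover, $\varphi(t,a)\in U_{j,a'}$ forces $t_j>0$ and $a'=a_j$. So $\psi\circ\varphi$ maps each face of $J$ into itself, and is homotopic to the identity.

Apply Lemma 6.1 with $A=\varphi(J)$ and $B=\mathbb D\setminus U$. For any continuous $\delta$-approximator $g$, the set $Z=\{g\ge0\}$ satisfies $\varphi(J)\subset Z\subset U$. The identity on the homology of $J$ thus factors through $Z$. Hence $H_{k-1}(Z)$ has rank at least $(q-1)^k$.

If $g$ is linear on each simplex of a triangulation, then $Z$ deformation retracts onto the subcomplex spanned by the vertices where $g\ge0$. That subcomplex has at least $(q-1)^k$ faces of dimension $k-1$. Each $d$-simplex has fewer than $2^{d+1}$ nonempty faces, which gives the bound. ∎

## 8 Conclusion

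For nnc approximations that respect the tolerance strictly, the worst-case price of continuity, counted in linear functions, is $7n-12$ in the plane and $n^2$ in every higher dimension. For recursively regular partitions with $d\ge3$, formula (3) is optimal in the worst case both in its number of convex pieces and in its DC size. For the same partitions, triangulations cost order $n^{\lceil d/2\rceil}$, which exceeds the price of continuity alone from $d=5$ on.

The lower bounds use specially constructed functions and do not predict the gap for a particular application. One question remains open. For arbitrary partitions with $d\ge4$, we have not determined the price in convex pieces or in simplices. In particular, we do not know whether the number of convex pieces can be bounded by a power of $n$ whose exponent is independent of $d$.
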